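\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\rel}{\rho^{\mathrm{rel}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\title{Sharp Limits of the Plug-In Approach for Restless Bandits,\\ with and without Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the plug-in approach for average-reward restless bandits with $N$ identical arms and $S$ states per arm. Wu, Zurek, Wang and Xie showed that a planner with a bounded Lyapunov function loses $O(N/\sqrt n)$ when its model is estimated from $n$ samples per state-action pair. We determine how far this rate can be improved, and what happens without the Lyapunov function. With one, the loss is $O(N/n)$, and this order is optimal. Without one, a planner with gap $e^{-K}$ whose policies depend only on state counts needs $\widetilde\Theta(N^S/K^2)$ samples in the worst case. For $S\ge4$ this holds up to $K=\Theta(N)$, so even an exponentially accurate planner can need $\widetilde\Theta(N^{S-2})$ samples. General stationary planners can need $e^{\Theta(N)}$. For policy evaluation the same exponents are information-theoretic: the minimax sample complexity is $\widetilde\Theta(N^S/\epsilon^2)$ for count-based policies and $e^{\Theta(N)}/\epsilon^2$ for stationary ones. Even the LP-index policy on a three-state instance needs $\widetilde\Omega(N^2/\epsilon^2)$. All hard instances satisfy the mixing, non-degeneracy and stability assumptions of Wu et al. The main technical result is a perturbation bound for controlled population chains that is sharp up to logarithms and is the square root of the classical spanning-tree bound.
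\end{abstract}

\noindent\textbf{Keywords:} Restless bandits, plug-in approach, lower bounds, Markov chain perturbation.

\section{Introduction}

A restless bandit (RB) models a population of $N$ Markovian arms that share a budget \citep{whittle}. Efficient planners now achieve an optimality gap per arm of $O(1/\sqrt N)$ under mixing assumptions \citep{zhang} and $e^{-\Omega(N)}$ under further regularity \citep{gast,hong}. When the transition kernel is unknown, the simplest way to use such a planner is the \emph{plug-in approach}: estimate the kernel from $n$ samples per state-action pair, plan in the estimate, and deploy the result.

In a uniformly mixing tabular MDP this works for every accurate planner, because the gain of every policy is Lipschitz in the kernel. In an RB, fast mixing of each arm does not make the controlled population mix fast. \citet{wu} overcome this with a Lyapunov framework. If the planner's guarantee is proved by a drift inequality for a bounded function, that inequality can be moved between the true and empirical models at a cost of $O(N/\sqrt n)$. This gives a sample complexity of $O(N^2/\epsilon^2)$. They prove no lower bound, which leaves the following question:
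\begin{quote}
\emph{What is the best plug-in guarantee that a Lyapunov function can give, and how many samples are needed without one?}
\end{quote}

We answer both parts, as summarized in Table~\ref{tab}. With a Lyapunov function, $N^2/\epsilon^2$ improves to $N/\epsilon$ and no further. Without one, the answer depends on what the policy observes. If it sees only the number of arms in each state, as index and priority policies do, the exponent of $N$ is exactly $S$ for planners with polynomially small gap. If it also sees arm identities, exponential dependence on $N$ returns, although the model has only $O(S^2)$ parameters.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Task & Class & Samples $n$ & Theorem\\
\midrule
Plug-in & Lyapunov function of size $L$ & $\Theta(LN/\epsilon)$ & \ref{thm:cert}\\
Plug-in & count-based, gap $e^{-K}$ & $\widetilde\Theta(N^S/K^2)$ & \ref{thm:plug}\\
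Plug-in & stationary, gap $e^{-cN}$ & $e^{\Theta(N)}$ & \ref{thm:plug}\\
\midrule
Evaluation & count-based & $\widetilde\Theta(N^S/\epsilon^2)$ & \ref{thm:eval}\\
Evaluation & stationary & $e^{\Theta(N)}/\epsilon^2$ & \ref{thm:eval}\\
Evaluation & LP-index policy, $S=3$ & $\widetilde\Omega(N^2/\epsilon^2)$ & \ref{thm:index}\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity over each class, at a small constant failure probability.}
\label{tab}
\end{table}

The plug-in lower bounds use planners that are built to fail. They show what can be deduced from a planning guarantee, and they do not say that the particular planners of \citet{wu} need this many samples. The evaluation lower bounds hold against every estimator. In particular, estimating the reward of a given policy can be exponentially harder than learning a near-optimal one.

Our main technical contribution is Theorem~\ref{thm:sens}. It shows that, under any count-based policy, stationary expectations have logarithmic sensitivity $\widetilde O(N^{S/2})$ to the single-armed kernel. The bias function may be exponentially large, and the proof never bounds it. We show instead that the bias process crosses each fixed level at a bounded weighted rate, and that $\widetilde O(N^{(S-1)/2})$ levels account for all of its significant jumps. The matching example stores a counter in the state counts, with the values of the counter placed on a Cantor set.

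\section{Related Work}

\emph{Planning and learning for RBs.}
\citet{gast} introduce the LP-index policy, \citet{hong} the two-set policy, and \citet{zhang} the ID policy for heterogeneous arms. It is well known that priority policies can fail without a global attractor \citep{weber,hong}. Theorem~\ref{thm:index} bounds the number of samples needed to detect such a failure. The closest work to ours is \citet{wu}, whose LP perturbation theorem we use.

\emph{Plug-in methods for tabular MDPs.}
\citet{zurek} give optimal plug-in bounds for average-reward MDPs, and an evaluation bound in terms of the bias span. A recent preprint \citep{lyap} studies how Lyapunov drift reduces sample complexity by concentrating the occupancy measure. Hellinger-type comparisons are known to give fast rates for small losses in contextual bandits and episodic MDPs \citep{foster,wang}. Lemma~\ref{lem:transfer} adapts this idea to drift inequalities.

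\emph{Sensitivity of Markov chains.}
\citet{ocinneide} bounds the relative change of a stationary distribution by the number of states times the relative change of the kernel; see \citet{thiede} for chain-dependent refinements. For the count chain this gives sensitivity $O(N^S)$ and hence $O(N^{2S})$ samples. \citet{owen} refine the bound for kinetic schemes and construct schemes whose sensitivity is exponential in the number of binding sites. There the rates can be chosen freely, while here every arm suffers constant noise at every step.

\emph{Ideas used in the constructions.}
A saturating counter that amplifies a small bias goes back to \citet{hellman}. The count of about $N^{(S-1)/2}$ distinguishable histograms is the capacity of the noisy permutation channel \citep{makur}. Our Cantor layout is modeled on the example of \citet{whitney}. The three-state instance imitates the majority protocol of \citet{angluin}.

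\section{Problem Setup}

\paragraph{General notation.}
We fix $S\ge2$ and put $d=S-1$. For kernels, $\|P-Q\|=\max_{s,a}\|P_{sa}-Q_{sa}\|_1$. For vectors, $\|\cdot\|$ is the $\ell_\infty$ norm. The set of kernels with all entries at least $p$ is $\mathcal P_p$. The constants $c,C>0$ may change between occurrences. They depend on $S$ and, in upper bounds, on $p$ or on the true single-armed model. They never depend on $N,n,L,G,K,\epsilon,\eta$ or the policy. A prime marks the next time step.

\subsection{Restless Bandits and Policies}

There are $N\ge3$ arms with actions $a\in\{0,1\}$, a common kernel $P$ and a known reward $r(s,a)\in[0,1]$. Exactly $\alpha N$ arms are pulled in each step, and the arms then move independently.

A \emph{finite-memory} policy has an augmented state $z$, consisting of the arm states and a finite memory variable. It draws the actions given $z$, and it updates the memory given $z$, the actions and the new arm states. We write $\bm P^\Pi$ for the resulting kernel on $z$, and $r^\Pi(z)$ for the expected reward per arm. A policy is \emph{stationary} if it has no memory. Let $X$ be the vector of state counts and $Y$ the vector of state-action counts. A stationary policy is \emph{count-based} if the law of $Y$ given the arm states depends only on $X$.

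We write $\E_P^\Pi$ for long-run averages from an arbitrary fixed initial state. Functions of $(s,a)$ are also averaged over arms. The gain is $\rho_P^\Pi=\E_P^\Pi[r]$.

\subsection{LP Relaxation}

The LP relaxation maximizes $\sum y(s,a)r(s,a)$ over stationary state-action distributions $y$ of one arm with $\sum_sy(s,1)=\alpha$. Its value $\rel_P$ bounds every gain from above. We measure a policy by its \emph{gap}
\[
\Delta_P(\Pi)=\rel_P-\rho_P^\Pi .
\]
An optimal dual solution $(\zeta,\lambda,h_P)$ has $\rel_P=\zeta-\alpha\lambda$ and slack
\[
\ell_P(s,a)=\zeta+h_P(s)-r(s,a)-\lambda a-P_{sa}h_P\ge0 .
\]
Define $\ell_P^\Pi$ like $r^\Pi$, and let $\bar h_P(z)=\frac1N\sum_ih_P(s_i)$. Averaging over arms gives
\begin{equation}\label{eq:slack}
\rel_P-r^\Pi=\ell_P^\Pi+(\bm P^\Pi-I)\bar h_P,\qquad\text{hence}\qquad \Delta_P(\Pi)=\E_P^\Pi[\ell_P].
\end{equation}

We call $P$ \emph{regular} if it satisfies Assumptions 2 and 3 of \citet{wu}. That is, the LP has an optimal solution $y^\star$, with state marginal $\mu^\star$ and single-armed policy $\pi^\star$, such that:
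\begin{itemize}[itemsep=0pt]
\item the chain $P^{\pi^\star}$ is irreducible and aperiodic;
\item exactly one state $\tilde s$ has positive mass on both actions;
\item $\Phi=P^{\pi^\star}-\one\mu^\star-(\pi^\star(1\mid\cdot)-\alpha\one)(P_{\tilde s1}-P_{\tilde s0})$ has spectral radius below one;
\item some optimal dual solution has $\ell_P>0$ outside the support of $y^\star$.
\end{itemize}
For regular $P$ the optimal gain is $\rel_P-O(e^{-cN})$ \citep{hong}, so $\Delta_P$ differs from the true optimality gap by an exponentially small amount.

We use the following part of Theorem 3 of \citet{wu}. If $P$ is regular, there is $\delta_{\min}>0$ such that every $Q$ with $\|Q-P\|\le\delta_{\min}$ has an optimal dual solution with $\operatorname{span}(h_Q)\le C$ and $\ell_Q\ge\ell_P/2$. For such $Q$ and every $\Pi$, \eqref{eq:slack} gives
\begin{equation}\label{eq:pert}
\Delta_P(\Pi)\le2\,\E_P^\Pi[\ell_Q].
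\end{equation}

\subsection{The Plug-In Approach and Lyapunov Certificates}

Let $\Phat$ be the empirical kernel built from $n$ independent samples of each row of $P$. A \emph{planner} is a map $Q\mapsto\Pi_Q$, and the plug-in approach deploys $\Pi_{\Phat}$.

A policy is \emph{$(L,G)$-certified for $Q$} if some function $V$ with values in $[0,L]$ satisfies
\begin{equation}\label{eq:cert}
\rel_Q-r^\Pi(z)+[(\bm Q^\Pi-I)V](z)\le G\qquad\text{for all }z.
\end{equation}
This implies $\Delta_Q(\Pi)\le G$. The drift bound (C1) and the gap dominance condition (C2) of \citet{wu} give \eqref{eq:cert} after rescaling and shifting $V$. Their analysis certifies the two-set policy with $L=O(1)$ and $G=O(e^{-cN})$, uniformly near a regular kernel.

\section{Main Results}

In all lower bounds, $\alpha=1/2$ and $N$ is even and sufficiently large. For each $S\ge2$, Section~\ref{sec:hard} specifies a reward and an open ball $\U\subset\mathcal P_{1/(8d)}$ of regular kernels. We write $\U'$ for the concentric ball of half the radius. Since all entries are bounded below, a single arm mixes in $O(1)$ steps under every policy. In upper bounds, $\eta\in(0,1/2)$.

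\subsection{Planners with a Lyapunov Function}

\begin{theorem}\label{thm:cert}
\begin{enumerate}[label=(\alph*)]
\item Let $P$ be regular and $n\ge C\log(1/\eta)$. With probability at least $1-\eta$, for all $L\ge1$ and $G\ge0$, every finite-memory policy that is $(L,G)$-certified for $\Phat$ satisfies
\[
\Delta_P(\Pi)\le4G+\frac{CLN\log(1/\eta)}{n}.
\]
\item For all $L\ge1$ and $n\ge C$ there is a planner such that $\Pi_Q$ is $(L,e^{-N/32})$-certified for $Q$ whenever $Q\in\U$, and such that for every $P\in\U'$,
\[
\P\bigl(\Delta_P(\Pi_{\Phat})\ge c\min\{1,LN/n\}\bigr)\ge c .
\]
\end{enumerate}
\end{theorem}

Part (a) replaces $N/\sqrt n$ by $N/n$ in Theorem 2 of \citet{wu}. Part (b) shows that no argument based only on a certificate can do better.

\subsection{Planners without a Lyapunov Function}

The next theorem needs no regularity and no condition on the dynamics of the population.

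\begin{theorem}\label{thm:sens}
Let $P,Q\in\mathcal P_p$, and let $f\ge0$ be any function of the state-action counts. Every count-based policy satisfies
\begin{equation}\label{eq:sens}
\E_P^\Pi[f]\le e^{\Lambda\|P-Q\|}\,\E_Q^\Pi[f]\qquad\text{with }\Lambda=CN^{S/2}\log^{3/2}N .
\end{equation}
\end{theorem}

For general stationary policies, \eqref{eq:sens} holds with $\Lambda=2NS^N/p$ by the classical argument \citep{ocinneide}. Indeed, by the Markov chain tree theorem, each stationary probability is a ratio of two polynomials in the entries of $P$. Both have nonnegative coefficients and degree at most $NS^N$, and each entry changes by a factor of at most $e^{\|P-Q\|/p}$.

Put $K_{\max}=cN$ if $S\ge4$, and $K_{\max}=N^{1/3}$ if $S\le3$.

\begin{theorem}\label{thm:plug}
\begin{enumerate}[label=(\alph*)]
\item Let $P\in\mathcal P_p$ be regular and $n\ge C\log(1/\eta)$. With probability at least $1-\eta$, every count-based or stationary policy satisfies, with the corresponding $\Lambda$,
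\[
\Delta_P(\Pi)\le2\,\Delta_{\Phat}(\Pi)\exp\Bigl(C\Lambda\sqrt{\log(1/\eta)/n}\Bigr).
\]
\item Let $\log N\le K\le K_{\max}$. There is a count-based planner with $\Delta_Q(\Pi_Q)\le e^{-K}$ for all $Q\in\U$, such that $\P(\Delta_P(\Pi_{\Phat})\ge1/256)\ge c$ for all $P\in\U'$ and all
\[
N\le n\le\frac{cN^S}{K^2\log^{S-1}N}.
\]
\item There is a stationary planner with $\Delta_Q(\Pi_Q)\le e^{-cN}$ for all $Q\in\U$, such that $\P(\Delta_P(\Pi_{\Phat})\ge1/256)\ge c$ for all $P\in\U'$ and all $N\le n\le e^{cN}$.
\end{enumerate}
\end{theorem}

By (a), a count-based planner with gap $e^{-K}$ has plug-in gap at most $2e^{-K/2}$ once $n\ge CK^{-2}N^S\log^3N\log(1/\eta)$. By (b), its plug-in gap can be constant when $n$ is smaller by a polylogarithmic factor. For $S\ge5$, the $N/\sqrt n$ guarantee of \citet{wu} therefore fails for some count-based planners with exponentially small gap.

\subsection{Policy Evaluation}

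Let $n_\epsilon(\Pi)$ be the least $n$ for which some estimator returns $\rho_P^\Pi$ to within $\epsilon$ with probability at least $3/4$, for every $P\in\U$.

\begin{theorem}\label{thm:eval}
For $0<\epsilon\le c$,
\[
\frac{cN^S}{\epsilon^2\log^{S+1}N}\le\max_{\Pi\text{ count-based}}n_\epsilon(\Pi)\le\frac{CN^S\log^3N}{\epsilon^2},
\qquad
\max_{\Pi\text{ stationary}}n_\epsilon(\Pi)=\frac{e^{\Theta(N)}}{\epsilon^2}.
\]
\end{theorem}

A standard policy already has sensitivity of order $N/\log N$ or more. The LP-index policy $\Pi_{\mathrm{LP}}$ pulls arms in decreasing order of $\ell_P(s,0)-\ell_P(s,1)$.

\begin{theorem}\label{thm:index}
There is a three-state RB with kernel $P_0\in\mathcal P_{1/16}$, and a neighborhood of $P_0$ in which all kernels are regular and have the same LP-index policy, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $\Delta_{P_0}(\Pi_{\mathrm{LP}})\ge1/16$. Yet if $P=P_0$ and $C\le n\le cN^2/\log^2N$, then $\Delta_{\Phat}(\Pi_{\mathrm{LP}})\le1/N$ with probability at least $c$.
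\item With this neighborhood in place of $\U$, $n_\epsilon(\Pi_{\mathrm{LP}})\ge cN^2/(\epsilon^2\log^2N)$ for $\epsilon\le c$.
\end{enumerate}
\end{theorem}

\section{A Family of Hard Instances}\label{sec:hard}

We first give a criterion for regularity.

\begin{lemma}\label{lem:reg}
Let $\alpha=1/2$ and $r(s,a)=av_s$, where $v_{\tilde s}=1>v_s\ge0$ for $s\ne\tilde s$. Suppose that $Q$ has positive entries, and that its LP has a feasible $y$ with $y(\tilde s,1)=1/2$ and $y(\tilde s,0)>0$. Then $Q$ is regular, $\rel_Q=1/2$ and $\ell_Q(s,a)=a(1-v_s)$.
\end{lemma}

\begin{proof}
Both $y$ and the dual solution $(\zeta,\lambda,h)=(0,-1,0)$ have value $1/2$, so both are optimal. Let $Q^0$ be the passive kernel. Every $y(s,0)$ is positive, so any optimal dual solution has $\zeta\one+h=Q^0h$. This forces $\zeta=0$ and constant $h$, and then $\lambda=-1$.

Only local stability remains. Since $\pi^\star$ pulls only in $\tilde s$, we have $\Phi=Q^0+\one w$ for a row vector $w$, and $\Phi\one=0$. Thus $\Phi$ maps all row vectors to zero-sum row vectors. On those it acts as $Q^0$, which is a strict $\ell_1$ contraction.
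\end{proof}

Let $\nu=(\frac34,\frac1{4d},\dots,\frac1{4d})$ and $\gamma=\frac1{8d}$, and define
\[
P^\circ_{sa}=\nu+\gamma(2a-1)(e_s-\nu),\qquad r(s,a)=\I\{s=1,a=1\}.
\]
Let $\U$ be the open ball of radius $\delta_0$ around $P^\circ$, where $\delta_0\le\gamma/8$ is a small constant. Every $Q\in\U$ then has entries at least $1/(8d)$, and $Q(1\mid s,a)\in[5/8,7/8]$. By the intermediate value theorem, pulling only in state $1$ with a suitable probability uses budget exactly $1/2$. So Lemma~\ref{lem:reg} applies. The gap of a policy is the average number of pulls spent outside state $1$, divided by $N$.

The \emph{myopic} action pulls arms in state $1$ first. It loses nothing on the typical set
\[
\T=\{x:\ x_1\ge N/2,\ \min_sx_s\ge N/(16d)\}.
\]
On $\T$, at least $N/16$ arms are outside state $1$. For a small constant $\kappa\le1/32$, let
\[
\B=\Bigl\{m\in\mathbb R^S:\ \sum_sm_s=N,\ \|m-N\nu\|\le\kappa N\Bigr\}.
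\]
We take $\kappa$ small enough that all count vectors in $\B$ lie in $\T$.

\begin{lemma}\label{lem:aim}
If $\kappa$ and $\delta_0$ are small enough, the following hold for all $Q\in\U$ and $x\in\T$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $m\in\B$, some feasible action has $\|\E_QX'-m\|\le S$ and loses at least $1/64$. We say that it \emph{aims at} $m$.
\item The myopic action has $\E_QX'_1\ge N\nu_1+2\kappa N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pull $x_s/2+u_s$ arms in state $s$, where $\sum_su_s=0$. Then
\[
\E_QX'=N\nu+2\gamma u+e+Eu .
\]
Here $E$ is linear, $e$ and $Eu$ have zero sum, $\|e\|_1\le\delta_0N$, and $\|Eu\|_1\le2\delta_0\|u\|_1$. Hence $\E_QX'=m$ has a real solution with
\[
\|u\|_1\le(S\kappa+\delta_0)N/\gamma\le\min_sx_s/8 .
\]
Round the numbers of pulls to integers with the same sum. This moves the mean by at most $S$, and at least a quarter of the arms in each state are pulled. This proves (a). The myopic action has $2u_1=N-x_1\ge N/16$. So its mean under $P^\circ$ exceeds $N\nu_1$ by at least $\gamma N/16$, and passing to $Q$ costs at most $\delta_0N$.
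\end{proof}

By Hoeffding's inequality there is $c_1>0$ such that, under any kernel in $\U$, each of the following events has conditional probability at most $e^{-c_1N}$:
\begin{equation}\label{eq:rare}
\begin{gathered}
X'\notin\T\text{ after any action};\qquad X'\in\B\text{ after a myopic action from }\T;\\
X'\notin\B\text{ after an action with }\|\E X'-N\nu\|\le\tfrac34\kappa N .
\end{gathered}
\end{equation}

We say that $P$ is \emph{$\theta$-above} $Q$ if both lie in $\U$, $\|P-Q\|\le4\theta$, and $P(1\mid s,a)\ge Q(1\mid s,a)+\theta$ for all $(s,a)$. The zero-sum vectors $w$ with $w_1\ge1$ and $\|w\|_1\le4$ form a convex set with nonempty interior in the zero-sum hyperplane. The multivariate Berry--Esseen theorem therefore gives
\begin{equation}\label{eq:event}
\P\bigl(P\text{ is }n^{-1/2}\text{-above }\Phat\bigr)\ge c\qquad\text{for all }P\in\U',\ n\ge C .
\end{equation}
A threshold test on $X'_1$ amplifies such an error by $\sqrt N$.

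\begin{lemma}\label{lem:coin}
There is $c_0\in(0,1/2]$ with the following property. Let $Z$ be a sum of $N$ independent Bernoulli variables with means in $[5/8,7/8]$, and let $k$ be an integer with $|k-\E Z|\le3\sqrt N$. If every mean rises by at least $\theta$, then $\P(Z\ge k)$ rises by at least $c_0\min\{1,\theta\sqrt N\}$.
\end{lemma}

\begin{proof}
By monotonicity it suffices to raise all means by $t=\min\{\theta,N^{-1/2}\}$. The derivative in $t$ is $\sum_i\P(Z^{(i)}=k-1)$, where $Z^{(i)}$ omits the $i$th variable. By the Berry--Esseen theorem, $Z^{(i)}$ has mass at least $c$ within distance $\sqrt N$ on each side of $k-1$. Its law is unimodal, so $\P(Z^{(i)}=k-1)\ge c/\sqrt N$.
\end{proof}

Finally, we will use the inequality
\begin{equation}\label{eq:cosh}
(\tfrac12-\beta)e^\beta+(\tfrac12+\beta)e^{-\beta}=\cosh\beta-2\beta\sinh\beta\le1-\beta^2,\qquad0\le\beta\le\tfrac12 .
\end{equation}

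\section{Proof of Theorem~\ref{thm:cert}}

\paragraph{Proof roadmap.}
For (a), we apply a concave function to the Lyapunov function. Its curvature absorbs the first-order model error. For (b), we build a policy that runs a sequential test of its own model and wastes pulls when the test rejects.

\subsection{Sharp Drift Transfer}

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

\begin{lemma}\label{lem:transfer}
Let $\bm P,\bm Q$ be kernels on a finite set whose corresponding rows have squared Hellinger distance at most $H^2$. Suppose that $0\le V\le L$ and $(\bm Q-I)V\le-F+G$, with $F\ge0$ and $G\ge0$. Then the long-run average of $F$ under $\bm P$ is at most $2G+10LH^2$.
\end{lemma}

\begin{proof}
Let $\psi(v)=2v-v^2/(2L)$, so that $1\le\psi'\le2$ on $[0,L]$. Fix a state $z$ with rows $p$ and $q$. Put $m=qV$ and $\sigma^2=\sum p\,(V-m)^2$. Since
\[
q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2,
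\]
the Cauchy--Schwarz inequality gives $|pV-m|=|\sum(q-p)(V-m)|\le2\sigma H+LH^2$. Therefore
\[
p\,\psi(V)-\psi(m)=\psi'(m)(pV-m)-\frac{\sigma^2}{2L}\le4\sigma H+2LH^2-\frac{\sigma^2}{2L}\le10LH^2 .
\]
By concavity, $\psi(m)-\psi(V(z))\le\psi'(V(z))(G-F(z))\le2G-F(z)$. Hence
\[
(\bm P-I)\psi(V)\le-F+2G+10LH^2 .
\]
Averaging along the $\bm P$-chain proves the claim.
\end{proof}

\paragraph{Proof of part (a).}
The Kullback--Leibler (KL) divergence dominates $H^2$. So Chernoff's bound gives $\P(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-nt^2}$ for each entry. With probability at least $1-\eta$,
\begin{equation}\label{eq:acc}
\tfrac14\|\Phat-P\|^2\le\max_{s,a}H^2(\Phat_{sa},P_{sa})\le S\log(4S^2/\eta)/n .
\end{equation}
On this event \eqref{eq:pert} applies with $Q=\Phat$. By \eqref{eq:slack} and \eqref{eq:cert},
\[
(\widehat{\bm P}^\Pi-I)(V+\bar h_{\Phat})\le-\ell_{\Phat}^\Pi+G,
\]
and $V+\bar h_{\Phat}$ has span at most $L+C$. The distance $H^2$ is subadditive over products, jointly convex, and nonincreasing under a common channel. Thus the rows of $\bm P^\Pi$ and $\widehat{\bm P}^\Pi$ have squared distance at most $NS\log(4S^2/\eta)/n$. Lemma~\ref{lem:transfer} and \eqref{eq:pert} finish the proof.\qed

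\subsection{A Matching Example}

\paragraph{Step 1: The planner.}
Let $\beta=\frac{c_0}2\min\{1,\sqrt{N/n}\}$, and choose $M$ with $Le^{-\beta M}\le e^{-N/32}$. The policy $\Pi_Q$ has memory $J\in\{0,\dots,M\}$. With probability $\min\{1,L\beta^2\}e^{-\beta(M-J)}$ it pulls arms outside state $1$ first. Otherwise it is myopic.

After the arms move, the policy applies a randomized upper threshold test to $X'_1$. The test is calibrated to pass with $Q$-probability exactly $\frac12-\beta$, given the previous states and actions. The memory moves up by one if the test passes and down by one otherwise, truncated to $[0,M]$.

\paragraph{Step 2: The certificate.}
Let $w(j)=Le^{-\beta(M-j)}$. By \eqref{eq:cosh}, the drift of $w$ under $Q$ is at most $-\beta^2w(j)+w(0)$, where the last term covers $j=0$. The one-step loss is at most $\frac12(\beta^2w(j)+\I\{x_1<N/2\})$. Hoeffding's inequality gives $\P(X'_1<N/2)\le e^{-N/32}$ after any action. Hence $V=\frac12(w(j)+\I\{x_1<N/2\})$ takes values in $[0,L]$ and satisfies \eqref{eq:cert} with $G=e^{-N/32}$.

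\paragraph{Step 3: The true gap.}
Suppose that $P$ is $n^{-1/2}$-above $Q$. By Chebyshev's inequality each threshold is within $\sqrt N$ of the $Q$-mean. By Lemma~\ref{lem:coin}, each test passes with $P$-probability at least $\frac12+\beta$. So $M-J$ is dominated by a reflected random walk with drift $-2\beta$, whose stationary mean is at most $1/(4\beta)$. Jensen's inequality gives $\E_P^\Pi[e^{-\beta(M-J)}]\ge e^{-1/4}$. A wasteful step from $\T$ loses at least $1/16$, so
\[
\Delta_P(\Pi_Q)\ge\tfrac1{16}\min\{1,L\beta^2\}(e^{-1/4}-e^{-c_1N})\ge c\min\{1,LN/n\}.
\]
Together with \eqref{eq:event}, this proves part (b).\qed

\section{Proof of Theorem~\ref{thm:sens}}

\paragraph{Proof roadmap.}
Step 1 bounds the derivative of $\E[f]$ by the weighted mean jump of the bias function. Step 2 bounds the jumps across one level. Steps 3 and 4 find small sets of levels that account for rare and typical transitions, respectively.

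Let $q(y,x)=\P(X'=x\mid Y=y)$, $m_y=\E[X'\mid Y=y]$ and $\iota(y,x)=-\log q(y,x)$. We differentiate along the segment from $Q$ to $P$, denote this derivative by a dot, and put $\delta=\|P-Q\|$. The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
There is $C_1\ge1$ such that, for every kernel on this segment and all $y,x$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $2\|x-m_y\|^2/N\le\iota(y,x)\le C_1(\log N+\|x-m_y\|^2/N)$;
\item $q(y,x)\le CN^{-d/2}$;
\item $|\dot q(y,x)|\le C\delta\sqrt{N\iota(y,x)}\;q(y,x)$.
\end{enumerate}
\end{lemma}

\subsection{Step 1: Reduction to jumps of the bias function}

Fix a kernel on the segment. The count chain is irreducible. Let $(X,Y,X')$ be a stationary step, and let $\bar f=\E f(Y)$. Let $h$ solve the Poisson equation
\[
h(x)=\E[f(Y)-\bar f+g(Y)\mid X=x],\qquad g(y)=\sum_xq(y,x)h(x).
\]
Put $W(y,x)=h(x)-g(y)$. Inside expectations, $W$ and $\iota$ are evaluated at $(Y,X')$. Note that $\E[W\mid Y]=0$.

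Differentiating the Poisson equation and averaging over $X$ gives $\dot{\bar f}=\E\sum_x\dot q(Y,x)h(x)$. Since $\sum_x\dot q(y,x)=0$, we may replace $h(x)$ by $W(Y,x)$. Lemma~\ref{lem:step}(c) then yields
\[
|\dot{\bar f}|\le C\delta\sqrt N\;\E[\sqrt\iota\,|W|].
\]
By Gr\"onwall's inequality and $d+1=S$, it suffices to prove
\begin{equation}\label{eq:goal}
\E[\sqrt\iota\,|W|]\le C\bar f\,N^{d/2}\log^{3/2}N .
\end{equation}
Let $D(y)=\E[|W|\mid Y=y]$. If $D(y)=0$ for some $y$, then $h$ is constant and \eqref{eq:goal} is trivial. So assume that $D>0$. Keeping one term of the sum that defines $D(y)$ gives
\begin{equation}\label{eq:markov}
|h(x)-g(y)|\le e^{\iota(y,x)}D(y).
\end{equation}

\subsection{Step 2: Crossings of one level}

Say that $t\in\mathbb R$ \emph{cuts} the pair $(y,x)$ if $t$ lies in the closed interval with endpoints $g(y)$ and $g(y)+W(y,x)/2$. The next lemma is a stationary, discrete form of Tanaka's formula.

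\begin{lemma}\label{lem:level}
For every $t$, we have $\E[|W|\,\I\{t\text{ cuts }(Y,X')\}]\le2\bar f$.
\end{lemma}

\begin{proof}
Let $\phi(u)=(u-t)^+$. By stationarity, Jensen's inequality and $f\ge0$,
\[
\E\phi(h(X'))=\E\phi(h(X))\le\E\phi(f(Y)-\bar f+g(Y))\le\E\phi(g(Y))+\bar f .
\]
Set $\phi'(t)=1/2$. The variable $\phi(h(X'))-\phi(g(Y))-\phi'(g(Y))W$ is nonnegative, and its mean is at most $\bar f$. If $t$ cuts $(Y,X')$, this variable equals $|h(X')-t|$ when $t\ne g(Y)$, and it equals $|W|/2$ when $t=g(Y)$. In both cases it is at least $|W|/2$.
\end{proof}

\subsection{Step 3: Rare transitions}

Let $k_0=C_0\log N$, where $C_0$ is a large constant. A \emph{scale} is a number $k\in\{k_0,2k_0,4k_0,\dots\}$. Since $\iota\le CN$, only the $O(\log N)$ scales with $k\le CN$ are needed. There are at most $(N+1)^d$ count vectors, so
\begin{equation}\label{eq:tail}
\P(\iota>k\mid Y=y)\le(N+1)^de^{-k}\le e^{-3k/4}.
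\end{equation}

For each scale, choose a net of at most $C(N/k)^{d/2}$ count vectors such that each $m_y$ is within $\sqrt{kN/(8C_1)}$ of a net point $z=z_k(y)$. Let $B_z$ be the set of count vectors within $2\sqrt{kN}$ of $z$, and let $\omega_z=\max_{B_z}h-\min_{B_z}h$. Lemma~\ref{lem:step}(a) gives $\iota(y,z)\le k/4$, and $\iota(y,x)\le10C_1k$ for $x\in B_z$. With \eqref{eq:markov} and the lower bound in Lemma~\ref{lem:step}(a), we obtain
\begin{equation}\label{eq:net}
|h(z)-g(y)|\le e^{k/4}D(y),\qquad\omega_z\le e^{C_2k}D(y),\qquad\{x:\iota(y,x)\le2k\}\subseteq B_z .
\end{equation}

Call $(y,x)$ \emph{large at scale $k$} if $k<\iota(y,x)\le2k$ and $|W(y,x)|\ge e^{k/2}D(y)$. Define
\[
\Xi(y)=\E[\sqrt\iota\,|W|\,\I\{\text{large at some scale}\}\mid Y=y].
\]
By \eqref{eq:tail}, for $C_0$ large,
\begin{equation}\label{eq:rarepart}
\E[\sqrt\iota\,|W|\,\I\{\iota>k_0\}\mid Y=y]\le\Xi(y)+\sum_k\sqrt{2k}\,e^{-k/4}D(y)\le\Xi(y)+D(y)/8 .
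\end{equation}

Let $(y,x)$ be large at scale $k$. By \eqref{eq:net},
\[
|h(z)-g(y)|\le e^{-k/4}|W|,\qquad|W|/2\le|h(x)-h(z)|\le\omega_z\le e^{C_2k}|W| .
\]
Let $i$ be the least integer with $R:=e^{-ik/8}\omega_z\le|W|/4$. Since $e^{k/8}\ge4$, we have $1\le i\le8C_2+2$ and $R\ge e^{-k/4}|W|$. Hence $h(z)+\operatorname{sign}(W)R$ cuts $(y,x)$.

Thus every large pair at scale $k$ is cut by one of the levels $h(z)\pm e^{-ik/8}\omega_z$. There are at most $C(N/k)^{d/2}$ of them. Lemma~\ref{lem:level} and $d\ge1$ give
\begin{equation}\label{eq:xi}
\E\,\Xi(Y)\le C\bar f\sum_k\sqrt k\,(N/k)^{d/2}\le C\bar f\,N^{d/2}\log N .
\end{equation}

\subsection{Step 4: Typical transitions}

We now bound $\E D(Y)$, using the net at scale $k_0$. Fix $y$ and write $z=z_{k_0}(y)$.

\emph{Case 1: $\omega_z\le D(y)/4$.}
On $\{\iota\le k_0\}$ the function $W(y,\cdot)$ oscillates by at most $\omega_z$. So on this set it either has constant sign or is bounded in absolute value by $\omega_z$. Conditionally on $Y=y$, we get
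\[
\E[|W|\,\I\{\iota\le k_0\}]\le\bigl|\E[W\,\I\{\iota\le k_0\}]\bigr|+\omega_z\le\E[|W|\,\I\{\iota>k_0\}]+D(y)/4,
\]
where the last step uses that $W$ has mean zero. By \eqref{eq:rarepart}, $D(y)\le2(\Xi(y)+D(y)/8)+D(y)/4$. Hence $D(y)\le4\,\Xi(y)$.

\emph{Case 2: $\omega_z>D(y)/4$.}
By Markov's inequality and \eqref{eq:tail}, the event $\{|W|\le2D(y),\ \iota\le k_0\}$ has conditional probability at least $1/4$. By Lemma~\ref{lem:step}(b), at least $b=\lceil cN^{d/2}\rceil$ points $x\in B_z$ therefore satisfy $|h(x)-g(y)|\le2D(y)$.

Sort $B_z$ by the value of $h$, and mark every $b$th point. The marks depend only on $z$, and there are at most $|B_z|/b\le Ck_0^{d/2}$ of them. The points with $|h(x)-g(y)|\le2D(y)$ are consecutive in this order. So one of them, say $x^\star$, is marked.

By \eqref{eq:net}, there is an integer $1\le j\le Ck_0$ with $R:=2^{-j}\omega_z\in(D(y)/8,D(y)/4]$. The grid $\{h(x^\star)+iR:i\in\mathbb Z,\ |i|\le17\}$ meets both $[g(y)-R,g(y)]$ and $[g(y),g(y)+R]$. Hence it cuts every pair $(y,x)$ with $|W|\ge D(y)/2$. These pairs contribute at least half of $D(y)$.

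Over all $z$, $x^\star$, $j$ and $i$, the number of levels used in Case 2 is at most
\[
C(N/k_0)^{d/2}\cdot k_0^{d/2}\cdot k_0\le CN^{d/2}\log N .
\]
We apply Lemma~\ref{lem:level} in Case 2 and \eqref{eq:xi} in Case 1, and obtain $\E D(Y)\le C\bar fN^{d/2}\log N$. Finally, \eqref{eq:rarepart} gives
\[
\E[\sqrt\iota\,|W|]\le(\sqrt{k_0}+1)\,\E D(Y)+\E\,\Xi(Y).
\]
This proves \eqref{eq:goal} and the theorem.\qed

\section{Proofs of Theorems~\ref{thm:plug} and~\ref{thm:eval}}

For Theorem~\ref{thm:plug}(a), work on the event \eqref{eq:acc}, where $\Phat\in\mathcal P_{p/2}$. By \eqref{eq:pert}, \eqref{eq:sens} and \eqref{eq:slack},
\[
\Delta_P(\Pi)\le2\,\E_P^\Pi[\ell_{\Phat}]\le2e^{C\Lambda\|P-\Phat\|}\Delta_{\Phat}(\Pi).
\]

\paragraph{Proof roadmap.}
For the lower bounds, the policy occasionally leaves the myopic action and starts a random walk on a ladder. The walk is fair in the planner's model, so it comes back down. In the true model it has a small upward bias and is trapped. The policy has no memory, so it must store the current rung in the arms. Step 1 analyzes the ladder. Steps 2 and 3 store it in the state counts and in individual arms, respectively.

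\subsection{Step 1: Ladder policies}

Given $M\ge2$ and $K\ge\log N$, put
\[
\varepsilon=\frac{e^{-K}}{8M^2},\qquad\beta=\frac{2K+3\log M}{M}.
\]
A \emph{ladder policy} computes two quantities from the current arm states. The first is a reading $R\in\{0,\dots,M\}$, with $R=0$ exactly when $X\notin\B$. The second is a sign $\sigma\in\{\pm1\}$, which may be randomized. The policy then chooses a rung $J$:
\begin{itemize}[itemsep=0pt]
\item if $R\ge1$, then $J=\min\{R+\sigma,M\}$;
\item if $R=0$ and $X\in\T$, then $J=1$ with probability $\varepsilon$, and $J=0$ otherwise;
\item if $X\notin\T$, then $J=0$.
\end{itemize}
If $J=0$, the policy is myopic. If $J=j\ge1$, it applies a rule called \emph{writing $j$}. This happens only when $X\in\T$. The policy is stationary.

\begin{lemma}\label{lem:ladder}
Let $P,Q\in\U$, $\beta\le1/2$ and $2\beta M\le c_1N$. Suppose that the following hold whenever $j$ is written, from any state with $X\in\T$.
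\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item The step loses at least $1/128$.
\item Under both $Q$ and $P$, $\sum_{k\ne j}\P(R'=k)e^{\beta|k-j|}\le1/(4M^2)$.
\item Some random sign $\sigma_j$ equals $\sigma'$ on $\{R'=j\}$. The probability that $\sigma_j=1$ is exactly $\frac12$ under $Q$, and at least $\frac12+\beta$ under $P$.
\end{enumerate}
Then $\Delta_Q(\Pi)\le e^{-K}$ and $\Delta_P(\Pi)\ge1/256$. The first conclusion uses only the conditions on $Q$.
\end{lemma}

\begin{proof}
The arm states and $J$ together form a Markov chain with a unique stationary law. All probabilities below refer to this law.

Under $Q$, use $\psi(j)=j(2M+1-j)\in[0,2M^2]$. We have $\psi(M+1)=\psi(M)$ and $\E\psi(j+\sigma_j)=\psi(j)-1$. By (L2), the drift of $\psi(J)$ is at most $-1/2$ when $J\ge1$. The mean drift is zero, so \eqref{eq:rare} gives
\[
\tfrac12\P(J\ge1)\le2M^2\,\P(J=0,J'\ge1)\le2M^2(\varepsilon+2e^{-c_1N}).
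\]
Therefore
\[
\Delta_Q(\Pi)\le\tfrac12\P(J\ge1)+\tfrac12\P(X\notin\T)\le\tfrac14e^{-K}+5M^2e^{-c_1N}\le e^{-K}.
\]

Under $P$, use $\phi(j)=e^{-\beta j}$. Suppose that $J=j\ge1$. Since $J'\ge R'-1$, (L2) gives
\[
\E[\phi(J')\I\{R'\ne j\}\mid J=j]\le e^\beta\phi(j)/(4M^2)\le\beta^2\phi(j).
\]
By (L3) and \eqref{eq:cosh}, the drift of $\phi(J)$ is nonpositive for $1\le j<M$. It is at most $2e^{-\beta M}$ for $j=M$. When $J=0$, the increment is at most $-\frac\beta2\I\{J'\ge1\}$. The mean drift is zero, so \eqref{eq:rare} gives
\[
\varepsilon\bigl(\P(J=0)-3e^{-c_1N}\bigr)\le\P(J=0,J'\ge1)\le4e^{-\beta M}/\beta\le4e^{-2K}/M^2 .
\]
Hence $\P(J=0)\le32e^{-K}+3e^{-c_1N}\le1/2$, and (L1) finishes the proof.
\end{proof}

\subsection{Step 2: A Cantor ladder in the state counts}

Condition (L2) tolerates polynomially small probabilities of confusing nearby rungs. It requires much smaller probabilities for distant rungs. A Cantor layout provides both.

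\begin{lemma}\label{lem:cantor}
For $\log N\le K\le K_{\max}$, there are $M\in[c(N/\log N)^{d/2},N^{d/2}]$ and points $m_1,\dots,m_M\in\B$ within $\kappa N/2$ of $N\nu$ such that
\[
\|m_j-m_k\|^2\ge16SN\bigl(\log N+K|j-k|/M\bigr)\qquad(j\ne k).
\]
\end{lemma}

\begin{proof}
Let $I$ be the largest integer with $2^I\sqrt{16SN\log N}\le\kappa N/(4d)$, and let $M=2^{dI}$. For $i=I,\dots,1$ define
\[
g_i=\sqrt{16SN(\log N+K2^{-d(i-1)})},\qquad w_i=g_i+\sum_{i'>i}w_{i'} .
\]
List the strings $(b_1,\dots,b_I)\in(\{0,1\}^d)^I$ in lexicographic order. For the $j$th string, let the first $d$ coordinates of $m_j-N\nu$ be $\sum_iw_ib_i$. The last coordinate makes the sum zero.

If strings $j$ and $k$ first differ at position $i$, then $|j-k|\le M2^{-d(i-1)}$ and $\|m_j-m_k\|\ge g_i$. This is the required separation. It remains to bound the size of the layout:
\[
\sum_iw_i=\sum_i2^{i-1}g_i\le\frac{\kappa N}{4d}+\sqrt{16SNK}\sum_{i=0}^{I-1}2^{i(1-d/2)} .
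\]
The last sum is at most $4$ if $d\ge3$, and at most $3N^{1/4}$ if $d\le2$. In both cases $K\le K_{\max}$ gives $\sum_iw_i\le\kappa N/(2d)$.
\end{proof}

\paragraph{The policy.}
For $x\in\B$, let $R$ be the index of the nearest $m_k$, and let $\sigma=1$ exactly when $x_1\ge m_R(1)$. To write $j$, consider the two actions that aim at $m_j\pm2\sqrt N(e_1-e_2)$ under $Q$. By Chebyshev's inequality, the event $\{X'_1\ge m_j(1)\}$ has $Q$-probability above $1/2$ for one action and below $1/2$ for the other. Mix them so that this probability is exactly $1/2$, and let $\sigma_j=1$ exactly on this event. The resulting policy $\Pi_Q$ is count-based, and it satisfies (L1).

\paragraph{Verification.}
We have $\beta M\le2SK$. Hence $2\beta M\le c_1N$ and $\beta=o(1)$ for $K\le K_{\max}$. Let $P$ be $\theta$-above $Q$, where $\theta\le N^{-1/2}$. Under either kernel and either of the two actions, $\|\E X'-m_j\|\le7\sqrt N$. A reading $R'=k\notin\{0,j\}$ therefore forces $\|X'-\E X'\|\ge\|m_k-m_j\|/4$. By Hoeffding's inequality and Lemma~\ref{lem:cantor},
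\[
\P(R'=k)\le2S\exp\Bigl(-\frac{\|m_k-m_j\|^2}{8N}\Bigr)\le2SN^{-2S}e^{-\beta|j-k|}.
\]
By \eqref{eq:rare}, the term $k=0$ in (L2) is at most $e^{-c_1N+\beta M}\le M^{-3}$. Since $M^3\le N^{3d/2}$, (L2) follows.

By Lemma~\ref{lem:coin}, (L3) holds if $c_0\theta\sqrt N\ge\beta$. So Lemma~\ref{lem:ladder} applies whenever
\begin{equation}\label{eq:range}
CK N^{-S/2}\log^{d/2}N\le\theta\le N^{-1/2}.
\end{equation}
Taking $\theta=n^{-1/2}$ and using \eqref{eq:event} proves Theorem~\ref{thm:plug}(b).\qed

\subsection{Step 3: A ladder in individual arms}

Let $N'=\lfloor\kappa N/16\rfloor$, $K=c_2N$ and $M=\lceil e^{c_2N}\rceil$, where $c_2$ is a small constant. By the Gilbert--Varshamov bound there are $b_1,\dots,b_M\in\{\pm1\}^{N'}$ with pairwise Hamming distance at least $N'/4$.

For each $s$, the values $P^\circ(1\mid s,0)$ and $P^\circ(1\mid s,1)$ lie on opposite sides of $3/4$, at distance at least $\gamma/4$. So for $Q\in\U$, randomizing the action of an arm can give it any probability in $[\frac34-\frac\gamma8,\frac34+\frac\gamma8]$ of moving to state $1$.

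\paragraph{The policy.}
To write $j$, start from an action that aims at $N\nu$. Redraw the actions of the first $N'+1$ arms independently. Arm $i\le N'$ should move to state $1$ with $Q$-probability $\frac34+\frac\gamma8b_j(i)$, and arm $N'+1$ with $Q$-probability $\frac34$. Then change at most $N'+1$ other actions to restore the budget.

For $x\in\B$, let $R$ maximize $\sum_{i\le N'}b_k(i)(\I\{s_i=1\}-\frac34)$ over $k$. If arm $N'+1$ is in state $1$, let $\sigma=1$ with probability $2/3$. In all other cases let $\sigma=-1$.

\paragraph{Verification.}
Let $P$ be $\theta$-above $Q$, where $e^{-c_2N/2}\le\theta\le N^{-1/2}$. Writing changes at most $\kappa N/4$ actions. So (L1) holds, and $\P(R'=0)\le e^{-c_1N}$ by \eqref{eq:rare}.

The score of $j$ minus the score of another $k$ is twice a sum of at least $N'/4$ independent terms. Each term has range of length one and mean at least $\gamma/16$, under both kernels. Thus $\P(R'=k)\le e^{-c_3N}$, where $c_3$ does not depend on $c_2$. Since $\beta M\le6c_2N$, both (L2) and $2\beta M\le c_1N$ hold for small $c_2$.

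Finally, $\P(\sigma'=1)$ equals $\frac12$ under $Q$ and is at least $\frac12+\frac23\theta\ge\frac12+\beta$ under $P$. Lemma~\ref{lem:ladder} and \eqref{eq:event} prove Theorem~\ref{thm:plug}(c).\qed

\subsection{Step 4: Completing the proof of Theorem~\ref{thm:eval}}

Since rewards lie in $[0,1]$, \eqref{eq:sens} gives $|\rho_P^\Pi-\rho_Q^\Pi|\le\Lambda\|P-Q\|$. By \eqref{eq:acc}, the estimator $\rho_{\Phat}^\Pi$ attains both upper bounds. For the lower bounds we use Le Cam's two-point method.

\begin{lemma}\label{lem:lecam}
Suppose that two kernels in $\mathcal P_p$ are at distance at most $C\theta$, and that the gains of $\Pi$ under them differ by at least a constant $c'$. Let $\epsilon\le c'/3$. An estimator that is $\epsilon$-accurate with probability $3/4$ on the whole segment between them needs $n\ge c/(\epsilon\theta)^2$.
\end{lemma}

\begin{proof}
Split the segment into $\lfloor c'/(3\epsilon)\rfloor$ equal pieces. The endpoints of some piece have gains at least $3\epsilon$ apart, and their distance is at most $C\epsilon\theta$. The KL divergence between the two laws of the data is at most $Cn(\epsilon\theta)^2$. The estimator forces their total variation distance to be at least $1/2$. Pinsker's inequality gives the claim.
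\end{proof}

Take $Q=P^\circ$ and $P_{sa}=Q_{sa}+\theta(e_1-e_2)$, so that $P$ is $\theta$-above $Q$. Both LP values are $1/2$. For count-based policies, use $\Pi_Q$ from Step 2 with $K=\log N$ and the least $\theta$ in \eqref{eq:range}. Then $\theta^2=CN^{-S}\log^{S+1}N$. For stationary policies, use $\Pi_Q$ from Step 3 with $\theta=e^{-c_2N/2}$. In both cases the two gains differ by at least $1/512$, and Lemma~\ref{lem:lecam} applies.\qed

\section{Proof of Theorem~\ref{thm:index}}

\paragraph{Proof roadmap.}
We make the LP-index policy run a noisy majority vote with two symmetric stable phases, only one of which is optimal. Tilting the kernel by $\theta$ then favors the optimal phase by a factor of about $e^{c\theta N}$.

\paragraph{Step 1: The instance.}
The states are $-1,0,1$, and $r(s,a)=a(1+s)/2$. An arm \emph{votes up} if $s=1$ or $(s,a)=(0,0)$, and \emph{votes down} otherwise. Under $P_0$, an up voter moves to $(-1,0,1)$ with probabilities $(1,4,11)/16$. A down voter does so with probabilities $(11,4,1)/16$.

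If only state $1$ is ever pulled, the stationary law is $(\frac16,\frac14,\frac7{12})$. Since $\frac7{12}>\frac12$, Lemma~\ref{lem:reg} applies in a neighborhood of $P_0$. There the LP value is $1/2$, and $\Pi_{\mathrm{LP}}$ has the priority order $1,0,-1$.

In this section $x_s$ denotes the fraction of arms in state $s$. Let $v$ be the fraction of up voters minus the fraction of down voters. The fraction of arms pulled in state $0$ is $\frac12-x_1$, truncated to $[0,x_0]$. Hence
\[
v=\operatorname{median}\{2x_1-1,\ 2(x_1-x_{-1}),\ 1-2x_{-1}\},\qquad\E[x'_{\pm1}\mid v]=\tfrac38\pm\tfrac5{16}v .
\]
So $v_t$ is a Markov chain that is symmetric under $v\mapsto-v$. Its mean-field map is
\[
F(v)=\operatorname{median}\{\tfrac58v-\tfrac14,\ \tfrac54v,\ \tfrac58v+\tfrac14\},
\]
with fixed points $0$ and $\pm\frac23$. By symmetry the stationary mean of $x_1$ is $3/8$. The one-step loss is at least $\frac12(\frac12-x_1)$, so $\Delta_{P_0}(\Pi_{\mathrm{LP}})\ge1/16$.

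Generate each step by listing the up voters first and applying quantile transforms to independent uniform variables $U_{t,i}$. The chain is then nondecreasing in $v_0$ and in every $U_{t,i}$. For $\theta\in[0,1/2]$, let $P_\theta$ be the kernel obtained by taking $\P_\theta(U>u)=(1-u)^{1-\theta}$ instead. Then $\|P_\theta-P_0\|\le C\theta$. Lemma~\ref{lem:boost} shows that every increasing event $A$ in finitely many of these variables satisfies
\begin{equation}\label{eq:boost}
\P_\theta(A)\ge\P_0(A)^{1-\theta}.
\end{equation}

\paragraph{Step 2: Estimates under $P_0$.}
Let $\mathcal H=\{v\ge\frac23\}$ and $\mathcal L=\{v\le-\frac23\}$. If $v\ge0.6$, then $F(v)\ge0.625$ and $\E x'_1\ge9/16$. By Hoeffding's inequality,
\begin{equation}\label{eq:stay}
\P_0(v'\ge0.6,\ x'_1\ge\tfrac12\mid v)\ge1-e^{-cN}\qquad(v\ge0.6).
\end{equation}
By monotonicity this also holds under $P_\theta$.

From any $v$, the increasing events $\{x'_1\ge\E x'_1+1/N\}$ and $\{x'_{-1}\le\E x'_{-1}-1/N\}$ each have probability at least $c$, by the Berry--Esseen theorem. By Harris's inequality, $\P_0(v'\ge F(v)+1/N\mid v)\ge c$. Within $O(\log N)$ iterations, the increasing map $F+1/N$ takes $0$ above $\frac23$ and takes $-1$ above $-\frac23$. So each of the following happens within $O(\log N)$ steps with probability at least $N^{-C}$:
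\begin{itemize}[itemsep=0pt]
\item from $v\ge0$ the chain reaches $\mathcal H$, and by symmetry, from $v\le0$ it reaches $\mathcal L$;
\item from any $v$ it reaches $\{v\ge-\frac23\}$.
\end{itemize}
By the first item, there is a polynomially large $T\ge N$ such that the chain avoids $\mathcal H\cup\mathcal L$ at times $1,\dots,T$ with probability at most $16^{-N}$.

Let $\tau=\min\{t\ge1:v_t\in\mathcal H\}$ and $b=\max_{v\in\mathcal L}\P_0(\tau\le T\mid v_0=v)$. All arms can jump to state $1$ at once, so $b\ge16^{-N}$. By \eqref{eq:stay} and symmetry, $b\le Te^{-cN}$. Moreover,
\begin{equation}\label{eq:two}
\P_0(\tau>T\mid v_0)\le2b\ \text{ for }v_0\in\mathcal H,\qquad\P_0(\tau\le2T\mid v_0)\ge N^{-C}b\ \text{ for all }v_0 .
\end{equation}
For the first bound, $\tau>T$ requires either visiting $\mathcal L$ or avoiding $\mathcal H\cup\mathcal L$ up to time $T$, and each has probability at most $b$. The second bound follows from the second item and monotonicity.

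\paragraph{Step 3: The tilted model.}
The events $\{\tau\le t\}$ are increasing. So under $P_\theta$ the first bound in \eqref{eq:two} persists, and by \eqref{eq:boost} the second improves to $N^{-C}b^{1-\theta}$. Hence $\E_\theta[\tau\mid v_0]\le2TN^Cb^{\theta-1}$ for every $v_0$.

Start in $\mathcal H$, and split the excursion at time $T$. The expected number of times $t<\tau$ with $v_t<0.6$ is at most
\[
T^2e^{-cN}+2b\cdot2TN^Cb^{\theta-1}\le N^Ce^{-c\theta N}.
\]
By Kac's cycle formula, this also bounds the stationary probability of $\{v<0.6\}$. There is no loss when $x_1\ge1/2$, so \eqref{eq:stay} gives
\begin{equation}\label{eq:tilt}
\tfrac12-\rho_{P_\theta}^{\Pi_{\mathrm{LP}}}\le N^Ce^{-c\theta N}.
\end{equation}
Part (b) follows from Lemma~\ref{lem:lecam} with $\theta=C\log N/N$.

For (a), suppose that each row of a kernel $Q$ stochastically dominates the corresponding row of $P_\theta$. Couple the two systems by listing up voters first and using common quantiles. By induction, both $v_t$ and $x_1$ are at least as large under $Q$ at all times. So \eqref{eq:tilt} holds for $Q$. By the central limit theorem, $\Phat$ has this property for $\theta=n^{-1/2}$ with probability at least $c$ when $n\ge C$. Since $\rel_{\Phat}\le1/2$, part (a) follows.\qed

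\section{Conclusion}

We determined what a Lyapunov function contributes to the plug-in approach for RBs. With a bounded one, the worst-case sample complexity is linear in $N$. Without one, it is $N^S$ up to logarithms for count-based planners with polynomially small gap, and exponential in $N$ for stationary planners. The last two rates are also the minimax rates for policy evaluation.

Some questions remain. Our count-based bounds differ by logarithmic factors, and the upper bound assumes positive transition probabilities. For $S\le3$, our lower bound covers only $K\le N^{1/3}$. We also do not know the exact evaluation exponent for priority policies.

\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Here $P\in\mathcal P_p$ denotes the kernel at which the estimates are made.

(a) The lower bound is Hoeffding's inequality for the coordinate that attains $\|x-m_y\|$. For the upper bound, if $\|x-m_y\|>pN$, then $q(y,x)\ge p^N$ suffices.

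Otherwise, group the arms by their state-action pair $g$, ignoring empty groups. The matrix with rows $y_g(P_g+(x-m_y)/N)$ is nonnegative. Its row sums $y_g$ and column sums $x_s$ are integers. By integrality of network flows, its entries can be rounded up or down to give an integer matrix $(z_g)$ with the same sums.

By the method of types, group $g$ has next-state counts $z_g$ with probability at least $(N+1)^{-S}\exp(-y_g\mathrm{KL}(z_g/y_g\,\|\,P_g))$. Bounding KL by $\chi^2$ gives
\[
y_g\,\mathrm{KL}(z_g/y_g\,\|\,P_g)\le\frac{S\,(1+y_g\|x-m_y\|/N)^2}{p\,y_g}\le\frac{2S}p\Bigl(1+\frac{y_g\|x-m_y\|^2}{N^2}\Bigr).
\]
Multiplying the probabilities of the at most $2S$ groups proves the bound.

(b) Use the first $d$ counts, and put $t_S=0$. For $t\in[-\pi,\pi]^d$, the characteristic function $\varphi_g$ of one arm satisfies
\[
|\varphi_g(t)|^2=1-\sum_{s,s'}P_g(s)P_g(s')\bigl(1-\cos(t_s-t_{s'})\bigr)\le1-2p^2\sum_{s\le d}(1-\cos t_s)\le e^{-c\|t\|_2^2}.
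\]
Fourier inversion gives $q(y,x)\le\int_{\mathbb R^d}e^{-cN\|t\|_2^2/2}\,dt\le CN^{-d/2}$.

(c) Let $Z=\sum_i(\dot P/P)(s'_i\mid s_i,a_i)$, so that $\dot q(y,x)/q(y,x)=\E[Z\mid Y=y,X'=x]$. Given the states and actions, $Z$ is a sum of $N$ independent centered terms bounded by $\delta/p$. For every real $\lambda$, Jensen's inequality and Hoeffding's lemma give
\[
\exp(\lambda\dot q/q)\le\frac{\E[e^{\lambda Z}\mid Y=y]}{q(y,x)}\le\exp\Bigl(\frac{\lambda^2N\delta^2}{2p^2}+\iota(y,x)\Bigr).
\]
Optimizing over $\lambda$ gives $|\dot q/q|\le(\delta/p)\sqrt{2N\iota}$.
\end{proof}

The last lemma is a version of a classical inequality for increasing events \citep[Theorem 2.38]{grimmett}.

\begin{lemma}\label{lem:boost}
Let $U_1,\dots,U_m$ be independent with $\P_\theta(U_i>u)=(1-u)^{1-\theta}$ on $[0,1]$, where $0\le\theta<1$. Every bounded, coordinatewise nondecreasing $f\ge0$ satisfies $\E_\theta[f^{1-\theta}]\ge(\E_0f)^{1-\theta}$.
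\end{lemma}

\begin{proof}
Let $m=1$ and $w=f^{1-\theta}=\int_0^\infty\I\{w>t\}\,dt$. Each set $\{w>t\}$ is an upper interval. Minkowski's inequality in $L^{1/(1-\theta)}(\P_0)$ gives
\[
(\E_0f)^{1-\theta}\le\int_0^\infty\P_0(w>t)^{1-\theta}\,dt=\int_0^\infty\P_\theta(w>t)\,dt=\E_\theta w .
\]
For general $m$, apply this to one coordinate at a time.
\end{proof}

\end{document}
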